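\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\T}{\mathcal T}
\newcommand{\SOL}{\mathrm{SOL}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\ri}{\operatorname{ri}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\title{Exact Convergence Rates of the Proximal Augmented Lagrangian Method for Group Lasso Regularized Rank Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Group Lasso regularized rank regression combines a polyhedral loss with a non-polyhedral penalty. Lin, Shi, Xiao and Zhang solve it by a proximal augmented Lagrangian method and prove superlinear convergence under strict complementarity and nondegeneracy. We determine what happens without these assumptions. At every solution, the best H\"older exponent of the KKT error bound is $1/q$ for an explicit $q\in\{1,2,3,4,7,8,15,16,\dots\}$. Our main result classifies the individual runs of the method. If the penalty parameter $\sigma_k$ grows geometrically, then every run, exact or inexact, either converges superlinearly or has error of exact order $\sigma_k^{-\alpha}$ with $\alpha\in\{\frac12,\frac16,\frac1{14},\frac1{30},\dots\}$. In the second case, the error of the regression coefficients has exact order $\sigma_k^{-1/2-\alpha}$. Explicit data sets with groups of size two realize every $q$ and every $\alpha$. They also give runs with error of exact order $k^{-\alpha}$ when the penalty is fixed.
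\end{abstract}

\section{Introduction}
In the linear model $y=X\beta^*+\epsilon$ with $X\in\mathbb R^{n\times p}$, heavy-tailed errors and grouped coefficients can be handled together by the estimator of \citet{Lin}. It solves
\begin{equation}\label{eq:P}
\min_{s,\beta}\ \{L(s)+\lambda\Psi(\beta)\mid s=X\beta-y\},\qquad
L(s)=\kappa\sum_{a<b}|s_a-s_b|,\quad \Psi(\beta)=\sum_{l}w_l\|\beta_l\|,
\end{equation}
where $\kappa=2/(n(n-1))$, the parameters $\lambda$ and $w_l$ are positive, and the $\beta_l$ are non-overlapping blocks of $\beta$. With a dual variable $z$ and $u=(z,s,\beta)$, the KKT mapping is
\[
\T(u)=\bigl(y+s-X\beta,\ -z+\partial L(s),\ X^\top z+\lambda\partial\Psi(\beta)\bigr).
\]
Put $\SOL=\T^{-1}(0)$ and $r(u)=\dist(0,\T(u))$. The mapping is \emph{metrically subregular} at $\bar u=(\bar z,\bar s,\bar\beta)\in\SOL$ if $\dist(u,\SOL)\le Cr(u)$ near $\bar u$.

\citet[Proposition 2]{Lin} prove this property when three conditions hold together. In their numbering, these are
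\begin{itemize}
\item[(B1)] $-X^\top\bar z\in\ri(\lambda\partial\Psi(\bar\beta))$;
\item[(B3)] $\bar z\in\ri\partial L(\bar s)$;
\item[(B4)] $\bar B_0X_{\bar{\mathcal A}}$ has full row rank, and the vectors $\bar B_0X_l\bar\beta_l$ with $\bar\beta_l\ne0$ are linearly independent.
\end{itemize}
Here $\bar B_0$ takes differences over the tied pairs of $\bar s$, $X_l$ holds the columns of group $l$, and $X_{\bar{\mathcal A}}$ holds those of all nonzero groups. They deduce that their proximal augmented Lagrangian method (PALM) converges linearly, and superlinearly when its penalty parameter $\sigma_k$ tends to infinity. Their implementation uses $\sigma_{k+1}=1.5\sigma_k$.

For neighboring models, no such conditions are needed. With the Lasso penalty, $\T$ is polyhedral and hence subregular \citep{Robinson}; the analysis of PALM for linear programs by \citet{LST} also rests on polyhedrality. With the squared loss, the group Lasso always satisfies Lipschitzian error bounds \citep{ZhouSo,YZZ,LiLi}. For symmetric cone programs and related composite problems, \citet{DLY} recently showed that strict complementarity suffices without nondegeneracy. On the negative side, KKT mappings of semidefinite programs can fail to be subregular \citep{CST}, and unique solutions of group basis pursuit can fail to be calm \citep{Nghia}.

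Beyond strict complementarity, the available theory consists mainly of upper bounds. Convex quadratic systems and linear matrix inequalities have H\"older error bounds whose exponent is halved at each step of a reduction procedure, and chains of squares show that this can be necessary \citep{WangPang,Sturm}. Sharper information is available for trust region subproblems \citep{JiangLi} and $p$-cones \citep{LLP}. \citet{Luque} and \citet{LiMord} turn H\"older bounds into upper estimates for proximal point methods. These results give neither the exponent of $\T$ at a given solution nor the actual rate of a given run.

We determine both. The exponent at any KKT point is $2^{-\nu}$ or $1/(2^\nu-1)$ for some integer $\nu\ge1$, and it is read off from a finite chain of polyhedral cones (Theorem~\ref{thm:order}). This yields a necessary and sufficient condition for subregularity. In particular, (B1) alone is enough, and so is the first half of (B4) alone.

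Our main result, Theorem~\ref{thm:runs}, gives matching upper and lower bounds for every run of PALM that is not superlinear, under geometric growth of $\sigma_k$. With the schedule above, the linear rate of such a run is exactly one of the numbers $1.5^{-1/2},1.5^{-1/6},1.5^{-1/14},\dots$. The exponents $2^{-\nu}$ occur in the error bound but never govern a run. We are not aware of an earlier classification of this kind for an augmented Lagrangian method. The square-root step in Lemma~\ref{lem:cones} and the idea of chaining constraints in our examples come from \citet{WangPang} and \citet{Sturm}. The new ingredients are the interlacing of two reduction chains, the construction of approximate KKT points along every cone, and an invariance argument that keeps a run close to one cone.

Section~\ref{sec:order} treats the error bound and Section~\ref{sec:rates} the algorithm. Section~\ref{sec:ex} constructs instances attaining all exponents and rates, and Section~\ref{sec:end} concludes. Two supporting lemmas are proved in Appendix~\ref{app}.

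\medskip\noindent\textbf{Notation:} Norms are Euclidean and $t_+=\max\{t,0\}$. We write $c_l=\lambda w_l$, $x=(s,\beta)$ and $u=(z,x)$, and we split $e\in\T(u)$ as $(e_z,e_x)=(e_z,e_s,e_\beta)$. Positive constants $c,C$ may change from line to line, and $a\asymp b$ means $cb\le a\le Cb$. \emph{Hoffman's bound} \citep{Hoffman} states that the distance to the solution set of a fixed, feasible, finite linear system is at most a constant times its residual.

\section{The Exact Order of the KKT Error Bound}\label{sec:order}
Sections~\ref{sec:order} and~\ref{sec:rates} use only that $L$ is the support function of a polytope containing $0$, so the theorems also cover the absolute and quantile losses. For such a function, $\partial L(s)\subset\partial L(\bar s)$ whenever $s$ is near $\bar s$. The mapping $\T$ is the maximal monotone operator of the convex--concave function
\[
\ell(z,x)=\ip{y+s-X\beta}{z}-L(s)-\lambda\Psi(\beta).
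\]
Hence $\SOL=Z\times M$, where the dual and primal solution sets $Z$ and $M$ are nonempty, compact and convex. The resolvent $\mathcal P_\sigma=(\mathrm{Id}+\sigma\T)^{-1}$ is firmly nonexpansive and satisfies $\|\mathcal P_\sigma u-u\|\le\sigma r(u)$.

\subsection{A Chain of Polyhedral Cones}
Fix $\bar u\in\SOL$. Put $\bar v_l=X_l^\top\bar z$ and $a_l=X_l\bar v_l$, and define
\[
I^+=\{l:\bar\beta_l\neq0\},\qquad I^0=\{l:\bar\beta_l=0,\ \|\bar v_l\|=c_l\},\qquad I=I^+\cup I^0 .
\]
Condition (B1) says that $I^0$ is empty. With $F=\partial L(\bar s)$, we have
\begin{equation}\label{eq:Z}
Z=\{z\in F: X_l^\top z=\bar v_l\ (l\in I^+),\ \ \|X_l^\top z\|\le c_l\ \text{for all }l\}.
\end{equation}
For $l\in I$ and $z=\bar z+h$, the last constraint reads
\[
\phi_l(h):=\ip{a_l}{h}+\tfrac12\|X_l^\top h\|^2\le0 .
\]
Let $T_F$ be the cone generated by $F-\bar z$. For a cone $K$, define
\[
\mathcal R(K)=\{h\in K: X_l^\top h=0\ \text{for every $l\in I$ with $a_l\perp K$}\},
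\]
and set
\begin{align*}
K_0&=\{h\in T_F:\ip{a_l}{h}=0\ (l\in I^+),\ \ip{a_l}{h}\le0\ (l\in I^0)\},\\
K_1&=\{h\in K_0: X_l^\top h=0\ (l\in I^+)\},\qquad K_{j+2}=\mathcal R(K_j).
\end{align*}
Since $K_2\subset K_1\subset K_0$ and $\mathcal R$ preserves inclusions, the sequence $(K_j)$ decreases. Each strict step of $K_1\supset K_3\supset\cdots$ uses a new group in $I^0$, and once $K_{j+2}=K_j$ the sequence is constant. Let $J$ be the least index $j\ge1$ from which it is constant. Then $J\le2|I^0|+1$. Finally, put
\[
q_{2\nu}=2^\nu,\qquad q_{2\nu+1}=2^{\nu+1}-1,\qquad\text{so that}\quad (q_1,q_2,\dots)=(1,2,3,4,7,8,\dots).
\]

The next two lemmas relate the quantities $\rho_j(h)=\dist(h,K_j)+\sum_{l\in I}\phi_l(h)_+$ to the solution set and to the KKT residual.

\begin{lemma}\label{lem:cones}
We have $Z-\bar z\subset K_J$. For $h$ near $0$, we have $\rho_{j+2}(h)^2\le C\rho_j(h)$ and $\dist(\bar z+h,Z)\le C\rho_J(h)$.
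\end{lemma}

\begin{lemma}\label{lem:res}
The set $M$ is a polyhedron. Let $u$ be near $\bar u$, let $e\in\T(u)$ and $h=z-\bar z$, and put $\Gamma=\ip{e}{u-\tilde u}\ge0$, where $\tilde u$ is the projection of $u$ onto $\SOL$. Then, for each $\nu\ge0$,
\begin{align}
\dist(x,M)^2&\le C(\|e\|^2+\Gamma),\label{eq:primal}\\
\rho_{2\nu}(h)^{2^\nu}&\le C(\|e_x\|+\Gamma),\label{eq:even}\\
\rho_{2\nu+1}(h)^{2^\nu}&\le C(\|e\|+\dist(x,M)).\label{eq:odd}
\end{align}
\end{lemma}

\subsection{Sharp Error Bound}
The following proposition exhibits a gap. If the residual at distance $R$ from $\bar u$ is small compared with $R^{q_j}$, then the dual displacement is close to $K_j$. Close to $K_j$, however, there are points with the smaller residual $O(R^{q_{j+1}})$.

\begin{proposition}\label{prop:gap}
For every $j\ge1$ and $\eta>0$, there are $\theta,C>0$ with the following properties.
\begin{enumerate}
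\item[(a)] If $R=\|u-\bar u\|\le\theta$ and $r(u)\le\theta R^{q_j}$, then $\dist(z-\bar z,K_j)+\dist(x,M)\le\eta R$.
\item[(b)] If $h\in K_j$ and $\|h\|\le\theta$, then some $u'$ satisfies $\|u'-\bar u-(h,0)\|\le\eta\|h\|$ and $r(u')\le C\|h\|^{q_{j+1}}$.
\end{enumerate}
\end{proposition}
\begin{proof}
Write $j=2\nu+i$ with $i\in\{0,1\}$.

(a) Choose $e\in\T(u)$ with $\|e\|=r(u)$. For $\theta\le1$, both $\|e\|^2$ and $\Gamma$ are at most $\theta R^{q_j+1}$. Thus \eqref{eq:primal} gives $\dist(x,M)\le C\theta^{1/2}R^{(q_j+1)/2}$. Now \eqref{eq:even} or \eqref{eq:odd} gives $\rho_j(z-\bar z)^{2^\nu}\le C\theta^{1/2}R^{2^\nu}$. It remains to take $\theta$ small.

(b) The unit sphere of $K_j$ has arbitrarily fine finite nets in $\ri K_j$. It therefore suffices to treat $h=th_\nu$ with $t\downarrow0$, for a fixed unit vector $h_\nu\in\ri K_j$. Choose $h_m\in\ri K_{2m+i}$ for $0\le m<\nu$. For a large constant $N$ and $t\le1/N$, put
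\[
t_\nu=t,\qquad t_{m-1}=Nt_m^2,\qquad h(t)=\sum_{m=0}^\nu t_mh_m\in K_i .
\]
Then $t_0\le\dots\le t_\nu$ and $h(t)=th_\nu+O(t^2)$.

We claim that $\phi_l(h(t))\le Ct^{2^{\nu+1}}$ for $l\in I$. Since $\ip{a_l}{\cdot}\le0$ on $K_0$, for each $m$ either $a_l\perp K_{2m+i}$ or $\ip{a_l}{h_m}<0$. If the first alternative never occurs, then $\phi_l(h(t))\le-ct+Ct^2\le0$. Otherwise, let $m$ be the first index at which it occurs. By the definition of $\mathcal R$, we have $X_l^\top h_{m'}=0$ for $m'>m$. Hence $\|X_l^\top h(t)\|^2\le C't_m^2$, with $C'$ independent of $N$. If $m\ge1$, then
\[
\phi_l(h(t))\le Nt_m^2\ip{a_l}{h_{m-1}}+C't_m^2\le0
\]
for large $N$. If $m=0$, then $\phi_l(h(t))\le C't_0^2=O(t^{2^{\nu+1}})$. This proves the claim.

For small $t$, the point $z_t=\bar z+h(t)$ thus lies in $F$ and satisfies $\|X_l^\top z_t\|\le c_l+Ct^{2^{\nu+1}}$ for all $l$. Put $u_t=(z_t,\bar x)$. If $j$ is odd, then also $X_l^\top z_t=\bar v_l$ for $l\in I^+$. Hence $r(u_t)\le Ct^{2^{\nu+1}}=Ct^{q_{j+1}}$, and we take $u'=u_t$.

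If $j$ is even, we correct $u_t$ by one resolvent step. Let $u'=(z',x')=\mathcal P_\sigma u_t$. Then $\|u'-\bar u\|\le\|u_t-\bar u\|$ for every $\sigma$. Since $(u_t-u')/\sigma\in\T(u')$ and $\ell$ is convex--concave,
\[
\sigma^{-1}\|u_t-u'\|^2\le\ell(z_t,x')-\ell(z',\bar x).
\]
The KKT conditions give $\ell(\cdot,\bar x)\equiv\ip{y}{\bar z}$. The bounds on $z_t$ give $\ell(z_t,x')\le\ip{y}{z_t}+C_1t^{2^{\nu+1}}$, with $C_1>0$ independent of $\sigma$. Moreover, $y=X\bar\beta-\bar s$ is orthogonal to $K_0$, because $\bar s\perp T_F$ and $X_l\bar\beta_l$ is a multiple of $a_l$ for $l\in I^+$. Therefore
\[
\|u_t-u'\|^2\le C_1\sigma t^{2^{\nu+1}}.
\]
Choose $\sigma$ so that the right side equals $(\eta t/2)^2$. Then $u'$ is within $\eta t$ of $\bar u+(th_\nu,0)$ for small $t$, and $r(u')\le\eta t/(2\sigma)=O(t^{2^{\nu+1}-1})=O(t^{q_{j+1}})$.
\end{proof}

\begin{theorem}\label{thm:order}
Let $\bar u\in\SOL$ and $q=q_J$. Then
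\begin{equation}\label{eq:EB}
\dist(u,\SOL)^q\le Cr(u)\qquad\text{for all $u$ near $\bar u$.}
\end{equation}
If $q>1$, then for every small $t>0$ there is a point $u$ with $\|u-\bar u\|\asymp\dist(u,\SOL)\asymp t$ and $r(u)\le Ct^q$. Thus $q$ is the least number in $[1,\infty)$ for which \eqref{eq:EB} holds. We call it the \emph{order} of $\bar u$.
\end{theorem}
\begin{proof}
Let $D=\dist(u,\SOL)\le1$ and $e\in\T(u)$. Then $\|e\|$ is bounded and $\Gamma\le\|e\|D$. Lemma~\ref{lem:cones} gives $D\le C\rho_J(h)+\dist(x,M)$. If $J$ is even, then $q\ge2$, and \eqref{eq:primal} and \eqref{eq:even} give $D^q\le C\|e\|$. If $J$ is odd, then \eqref{eq:primal} and \eqref{eq:odd} give
\begin{equation}\label{eq:energy}
D^{q+1}\le C(\|e\|^2+\Gamma).
\end{equation}
This implies $D^q\le C\|e\|$ when $\|e\|\le D$, and that inequality is trivial when $\|e\|>D$.

If $q>1$, pick a unit vector $h\in K_{J-1}\setminus K_J$. Apply Proposition~\ref{prop:gap}(b) to $th$ with $j=J-1$ and $\eta=\dist(h,K_J)/2$. Since $Z-\bar z\subset K_J$, the resulting point is at distance at least $\eta t$ from $\SOL$.
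\end{proof}

\begin{corollary}\label{cor}
The order is at most $2^{|I^0|+1}-1$. The mapping $\T$ is metrically subregular at $\bar u$ if and only if $\mathcal R(K_1)=K_1$. This holds under (B1), and it also holds if $\bar B_0X_{\bar{\mathcal A}}$ has full row rank.
\end{corollary}
\begin{proof}
Only the last assertion needs an argument. For the rank loss, $T_F\subset\operatorname{range}(\bar B_0^\top)$, so the rank condition forces $K_1=\{0\}$.
\end{proof}

\section{Exact Convergence Rates of PALM}\label{sec:rates}
A step of PALM \citep[Algorithm 2]{Lin} takes $z^{k+1}$ to be an approximate minimizer of
\[
\psi_k(z)=\max_x\Bigl\{\ell(z,x)-\frac1{2\sigma_k}\|x-x^k\|^2\Bigr\}+\frac{\tau}{2\sigma_k}\|z-z^k\|^2,
\]
and $x^{k+1}$ to be the corresponding maximizer. We set $\tau=1$, as in their implementation. Any other $\tau>0$ reduces to this case on multiplying $z$, $L$ and $\lambda$ by $\sqrt\tau$ and dividing $\sigma_k$ by $\sqrt\tau$.

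Put $\Delta^k=u^k-u^{k+1}$ and $e^{k+1}=\Delta^k/\sigma_k+(\nabla\psi_k(z^{k+1}),0)$. The inner stopping rule is $\sigma_k\|\nabla\psi_k(z^{k+1})\|\le\delta_k\min\{1,\|\Delta^k\|\}$, where $0\le\delta_k<1$ and $\sum\delta_k<\infty$. Hence
\begin{equation}\label{eq:step}
e^{k+1}\in\T(u^{k+1}),\qquad\|\Delta^k-\sigma_ke^{k+1}\|\le\delta_k\|\Delta^k\|.
\end{equation}
A \emph{run} is an infinite sequence generated in this way with nondecreasing $\sigma_k>0$. It is \emph{exact} if the subproblems are solved exactly, in which case we take $\delta_k=0$. Every run converges to some $\bar u\in\SOL$ \citep[Theorem 1]{RockA}. We write $R_k=\|u^k-\bar u\|$ and form the cones $K_j$ at this limit.

By \eqref{eq:step}, $\|u^{k+1}-\mathcal P_{\sigma_k}u^k\|\le\delta_k\|\Delta^k\|$. The properties of the resolvent then give
\begin{align}
\|u^{k+1}-u'\|&\le\|u^k-u'\|+\sigma_kr(u')+\delta_k\|\Delta^k\|&&\text{for all }u',\label{eq:drift}\\
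\max\{\|\Delta^k\|,\|u^{k+1}-u'\|\}&\le(1-\delta_k)^{-1}\|u^k-u'\|&&\text{for }u'\in\SOL.\label{eq:fejer}
\end{align}

\subsection{Classification of All Runs}
We first show that a step taken near $K_j$ makes only limited progress.

\begin{lemma}\label{lem:step}
Let $j\ge1$ and $0<\eta<1/16$. There are $c,C>0$, depending only on the data, $\bar u$, $j$ and $\eta$, with the following property. If $R_k\le c$, $\delta_k\le\eta$ and $\dist(u^k-\bar u,K_j\times\{0\})\le\eta R_k$, then
\[
(1-16\eta)R_k\le R_{k+1}+C\sigma_kR_{k+1}^{q_{j+1}}.
\]
\end{lemma}
\begin{proof}
Place the origin at $\bar u$, assume $R_{k+1}<R_k$, and put $v=u^k/R_k$. Let $2R_{k+1}<t\le2R_k$. Apply Proposition~\ref{prop:gap}(b) to the projection of $tv$ onto $K_j\times\{0\}$. This gives $u'$ and $e'\in\T(u')$ with $\|u'-tv\|\le2\eta t$ and $\|e'\|\le Ct^{q_{j+1}}$. We have $\|u^{k+1}-u'\|\le2t$ and $\|\Delta^k\|\le2R_k$. By monotonicity and \eqref{eq:step},
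\[
0\le\sigma_k\ip{e^{k+1}-e'}{u^{k+1}-u'}\le\ip{\Delta^k}{u^{k+1}-tv}+8\eta R_kt+C\sigma_kt^{q_{j+1}+1}.
\]
On the other hand,
\begin{align*}
\ip{\Delta^k}{u^{k+1}-tv}&=(R_k+t)\ip{v}{u^{k+1}}-R_kt-R_{k+1}^2\\
&\le-(R_k-R_{k+1})(t-R_{k+1})\le-\tfrac t2(R_k-R_{k+1}).
\end{align*}
Combine the two displays, divide by $t/2$, and let $t\downarrow2R_{k+1}$.
\end{proof}

Let $\widehat{\mathcal B}$ denote the set of optimal coefficient vectors in \eqref{eq:P}, and put $\alpha_\nu=1/(2^{\nu+1}-2)$.

\begin{theorem}\label{thm:runs}
Let $\sigma_k=\sigma_0\omega^k$ with $\omega>1$. For arbitrary data and any run of PALM, exactly one of the following holds as $k\to\infty$, with constants that may depend on the run.
\begin{enumerate}
\item[(1)] The convergence is superlinear: $R_{k+1}\le CR_k/\sigma_k$.
\item[(2)] There is an integer $\nu\ge1$ with $2\nu+1\le J$, and hence $\nu\le|I^0|$, such that
\[
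R_k\asymp\dist(z^k,Z)\asymp\sigma_k^{-\alpha_\nu},\qquad
\dist(\beta^k,\widehat{\mathcal B})\asymp\sigma_k^{-1/2-\alpha_\nu}.
\]
\end{enumerate}
\end{theorem}
\begin{proof}
The alternatives exclude each other. If some $R_k$ vanishes, then (1) holds by \eqref{eq:fejer}, so assume $R_k>0$ for all $k$. All statements below concern large $k$. From \eqref{eq:step} and \eqref{eq:fejer},
\[
R_{k+1}\le(1+o(1))R_k,\qquad\|e^{k+1}\|\le2R_k/\sigma_k .
\]
Iterating \eqref{eq:fejer} and passing to the limit gives
\begin{equation}\label{eq:limit}
\|\bar u-u'\|\le(1+o(1))\|u^k-u'\|\qquad\text{uniformly in }u'\in\SOL.
\end{equation}
In particular, $R_k\le3\dist(u^k,\SOL)$.

\medskip\noindent\textbf{Motion along the primal solution set.}
Let $\bar x+m_k$ be the projection of $x^k$ onto $M$. Then $\|m_k\|\le R_k$ and $\ip{x^k-\bar x}{m_k}\ge\|m_k\|^2$. Fix $N>0$. Since $M$ is a polyhedron, $\bar x+Nm_k\in M$ for large $k$. Squaring \eqref{eq:limit} with $u'=\bar u+(0,Nm_k)$ yields $2N\|m_k\|^2\le(1+o(1))R_k^2$. As $N$ is arbitrary,
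\begin{equation}\label{eq:tangent}
\|x^k-\bar x\|\le\dist(x^k,M)+o(R_k).
\end{equation}
Define
\[
\Theta^j_k=\frac{R_{k-1}}{\sigma_{k-1}R_k^{q_j}},\qquad\text{so that}\quad r(u^k)\le2\Theta^j_kR_k^{q_j}.
\]
By \eqref{eq:tangent} and Proposition~\ref{prop:gap}(a), for each $j\ge1$ and $\eta>0$ there is $\theta>0$ such that, for large $k$,
\begin{equation}\label{eq:align}
\Theta_k^j\le\theta\quad\Longrightarrow\quad\dist(u^k-\bar u,K_j\times\{0\})\le\eta R_k .
\end{equation}

\medskip\noindent\textbf{Upper bound.}
Theorem~\ref{thm:order} gives $\liminf_k\Theta^J_k>0$. Let $i\in\{1,\dots,J\}$ be the least index with $\liminf_k\Theta^i_k>0$. If $i=1$, then (1) holds. Suppose $i\ge2$, and put $q=q_i$ and $E_k=\sigma_kR_k^{q-1}$. The inequality $R_{k+1}^q\le CR_k/\sigma_k$ gives $E_{k+1}^q\le CE_k$. Since $q>1$, the sequence $E_k$ is bounded.

\medskip\noindent\textbf{Lower bound.}
Let $j=i-1$. Choose $\eta\in(0,1/17)$ with $\omega(1-17\eta)^q>1$, and take $\theta$ from \eqref{eq:align}. Suppose $\Theta^j_k\le\theta$. By Lemma~\ref{lem:step}, either $R_{k+1}\ge(1-17\eta)R_k$ or $\eta R_k\le C\sigma_kR_{k+1}^q$. In the first case,
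\[
\frac{\Theta^j_{k+1}}{\Theta^j_k}=\frac{R_k}{\omega R_{k-1}}\Bigl(\frac{R_k}{R_{k+1}}\Bigr)^{q_j}\le1,\qquad E_{k+1}\ge E_k .
\]
In the second case,
\[
\Theta^j_{k+1}\le\frac C\eta R_{k+1}^{\,q-q_j}\le\theta,\qquad E_{k+1}\ge\frac{\eta R_k}{CR_{k+1}}\ge\frac{\eta}{2C}.
\]
Thus the condition $\Theta^j_k\le\theta$ passes from $k$ to $k+1$. By the minimality of $i$, it holds for arbitrarily large $k$, and so it holds for all large $k$. The two displays now show that $\liminf E_k>0$.

We have proved $R_k\asymp\sigma_k^{-1/(q-1)}$. Let $\Gamma_k$ be the quantity $\Gamma$ of Lemma~\ref{lem:res} for $(u^k,e^k)$. Using $R_{k-1}\asymp R_k$, \eqref{eq:primal} and \eqref{eq:tangent}, we obtain
\begin{equation}\label{eq:sizes}
\|e^k\|\le CR_k^q,\quad\Gamma_k\le CR_k^{q+1},\quad\dist(x^k,M)\le CR_k^{(q+1)/2},\quad\|x^k-\bar x\|=o(R_k).
\end{equation}
In particular, $\dist(z^k,Z)\asymp R_k$.

\medskip\noindent\textbf{Separation from $K_i$.}
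We claim that
\begin{equation}\label{eq:sep}
\dist(z^k-\bar z,K_i)\ge cR_k .
\end{equation}
Otherwise the left side is $o(R_k)$ along a subsequence. There, \eqref{eq:sizes} and Proposition~\ref{prop:gap}(b) give points $u'$ with
\[
\|u^k-u'\|\le R_k/4,\qquad r(u')\le CR_k^{q_{i+1}}=o(R_k/\sigma_k).
\]
For each fixed $m$, \eqref{eq:drift} then gives $\|u^{k+m}-u'\|\le R_k/4+o(R_k)$, so $R_{k+m}\ge R_k/2-o(R_k)$. For large $m$, this contradicts $R_{k+m}\le C\omega^{-m/(q-1)}R_k$.

\medskip\noindent\textbf{Parity and the primal rate.}
Suppose $i=2\nu$, so that $q=2^\nu$. By \eqref{eq:step} and \eqref{eq:sizes},
\[
\sigma_{k-1}\|e_x^k\|\le\|x^{k-1}-x^k\|+\delta_{k-1}\|\Delta^{k-1}\|=o(R_k).
\]
Hence $\|e^k_x\|+\Gamma_k=o(R_k^q)$, and \eqref{eq:even} contradicts \eqref{eq:sep}.

Therefore $i=2\nu+1$ with $\nu\ge1$, and $1/(q-1)=\alpha_\nu$. Now \eqref{eq:odd} and \eqref{eq:sep} give $cR_k^{2^\nu}\le\|e^k\|+\dist(x^k,M)$. Since $q>2^\nu=(q+1)/2$, \eqref{eq:sizes} shows that
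\[
\dist(x^k,M)\asymp R_k^{2^\nu}\asymp\sigma_k^{-1/2-\alpha_\nu}.
\]
Finally, $s^k=X\beta^k-y+e_z^k$ and $\|e_z^k\|=o(R_k^{2^\nu})$, so $\dist(\beta^k,\widehat{\mathcal B})$ has the same order.
\end{proof}

\begin{remark}
A run whose limit has order $2$ is superlinear, although $\T$ is not metrically subregular there.
\end{remark}

\begin{remark}\label{rem:tau}
The slow convergence of $\beta^k$ in case (2) is caused by the proximal term. Let $\Phi$ be the objective of \eqref{eq:P} on its feasible set. Appendix~\ref{app} shows that $\dist(x,M)^2\le C(\Phi(x)-\min\Phi)$ on bounded sets, for all data. For $\tau=0$, exact steps are proximal point steps for $\Phi$ \citep{RockB}, so
\[
\Phi(x^{k+1})-\min\Phi\le\sigma_k^{-1}\dist(x^k,M)\dist(x^{k+1},M).
\]
Thus, without the proximal term, $\dist(x^{k+1},M)\le C\dist(x^k,M)/\sigma_k$ on every instance.
\end{remark}

\subsection{Attainment of the Slowest Rate}
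If the KKT point is unique, the rate determined by its order is attained on an open set of starting points. The next result covers fixed penalties as well as geometric ones. Put $S_k=\sigma_0+\dots+\sigma_{k-1}$.

\begin{theorem}\label{thm:attain}
Suppose that $\SOL=\{\bar u\}$, that $\bar u$ has order $q>1$, and that $\sigma_k\le\sigma_{k+1}\le\omega\sigma_k$ for some $\omega\ge1$. Then $q=2^{\nu+1}-1$ for some $\nu\ge1$, and every exact run satisfies $R_k=O(S_k^{-\alpha_\nu})$. Every neighborhood of $\bar u$ contains a nonempty open set of starting points whose exact runs satisfy $R_k\asymp S_k^{-\alpha_\nu}$.
\end{theorem}
\begin{proof}
\textbf{Parity.} Suppose $a_m\perp K_0$ for some $m\in I^0$. Then $-a_m$ lies in the polar of $K_0$. By Farkas' lemma, $s'+\sum_{l\in I}\mu_la_l=0$ for some $s'$ in the polar of $T_F$, with $\mu_l\ge0$ on $I^0$ and $\mu_m\ge1$. For small $t>0$, we have $\bar z\in\partial L(\bar s+ts')$. Replacing $\bar s$ by $\bar s+ts'$ and $\bar\beta_l$ by $\bar\beta_l-t\mu_l\bar v_l$ for $l\in I$ therefore gives a second KKT point, a contradiction. Hence $K_2=K_1$, and so $K_{2m}=K_{2m-1}$ for all $m\ge1$. It follows that $J=2\nu+1$ with $\nu\ge1$.

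\medskip\noindent\textbf{Upper bound.}
Fix a small open ball $U$ about $\bar u$ on which \eqref{eq:energy} holds. Every exact run enters $U$ and stays there. Inside $U$,
\begin{equation}\label{eq:descent}
R_k^2-R_{k+1}^2=\sigma_k^2\|e^{k+1}\|^2+2\sigma_k\Gamma_{k+1}\ge c\sigma_kR_{k+1}^{q+1}.
\end{equation}
Now put $E_k=S_kR_k^{q-1}$, and note that $S_{k+1}\le(1+\omega)S_k$ for $k\ge1$. If $E_{k+1}>E_k$, then
\[
(R_k/R_{k+1})^2\le(R_k/R_{k+1})^{q-1}<1+\sigma_k/S_k,
\]
and \eqref{eq:descent} gives $E_{k+1}\le(1+\omega)/c$. Thus $E_k$ is bounded, uniformly over runs started in $U$. From now on we consider only such runs.

\medskip\noindent\textbf{Lower bound.}
The norms $\|e^k\|$ are nonincreasing, since $\|e^{k+1}\|\le r(u^k)$. For large $k$, let $k'$ be the last index with $S_{k'}\le S_k/2$, so that $S_{k'}\asymp S_k$. Summing \eqref{eq:descent} from $k'$ to $k-1$ gives $\sigma_0S_k\|e^k\|^2/2\le R_{k'}^2$, and hence
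\[
r(u^k)\le C\bigl(S_k^{-1/(q-1)}\bigr)^{2^\nu}.
\]
If $E_k\ge b>0$, the right side is at most $C_bR_k^{2^\nu}$. We have $2^\nu>q_{2\nu-1}$, $K_{2\nu-1}=K_{2\nu}$ and $M=\{\bar x\}$. Proposition~\ref{prop:gap}(a) therefore gives an index $k(b)$, independent of the run, such that
\[
k\ge k(b),\ E_k\ge b\quad\Longrightarrow\quad\dist(u^k-\bar u,K_{2\nu}\times\{0\})\le R_k/32 .
\]
We take $k(b)$ large enough for Lemma~\ref{lem:step} and Proposition~\ref{prop:gap}(b) to apply. For such $k$, two estimates follow, with constants independent of $b$.

First, Lemma~\ref{lem:step} gives $R_k/2\le R_{k+1}(1+CE_{k+1})$. Hence $E_{k+1}\ge\gamma E_k$ for a constant $\gamma>0$.

Second, Proposition~\ref{prop:gap}(b) gives $u'$ with $\|u^k-u'\|\le R_k/8$ and $r(u')\le CR_k^q$. Let $k''$ be the first index with $S_{k''}\ge2^{q-1}S_k$. By \eqref{eq:drift}, $R_m\ge(3/4-CE_k)R_k$ for $k\le m\le k''$. There is thus a constant $b_0>0$ such that $E_k\le b_0$ implies $E_m\ge2^{1-q}E_k$ for these $m$, and $E_{k''}\ge E_k$.

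Let $b\le\gamma b_0$. Use the first estimate when $E_k>b_0$ and the second when $b\le E_k\le b_0$. By induction, if $E_k\ge b$ for one $k\ge k(b)$, then $E_m\ge2^{1-q}b$ for all $m\ge k$.

It remains to find such runs. Start at the point given by Theorem~\ref{thm:order} for the parameter $t$. By \eqref{eq:drift} with $u'=u^0$, we have $R_k\ge ct-CS_kt^q$. Taking $t$ to be a small fixed multiple of $S_k^{-1/(q-1)}$ gives $E_k\ge b_1$, where $b_1>0$ does not depend on $k$. Choose $b<\min\{b_1,\gamma b_0\}$ and then any large $k\ge k(b)$. The condition $E_k>b$ is open in $u^0$, and $t\to0$ as $k\to\infty$.
\end{proof}

\section{Explicit Instances}\label{sec:ex}
We now show that the rank loss realizes every order in Theorem~\ref{thm:order} and every rate in Theorem~\ref{thm:runs}.

\paragraph{Data.} Fix an integer $d\ge0$ and a scale $\mu>0$. Take $n=2d+6$ observations, labeled $\mathrm{top}$, $\mathrm{bot}$ and $i^+,i^-$ for $0\le i\le d+1$. With $\mathbf 1_a$ the coordinate vector of observation $a$, put
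\[
f_i=\mathbf 1_{i^+}-\mathbf 1_{i^-},\qquad g=\frac{\mathbf 1_{\rm top}-\mathbf 1_{\rm bot}}{n-1},\qquad
X_l=\tfrac12\,[\,g-\mu f_l,\ \ \mu f_{l+1}\,]\quad(0\le l\le d).
\]
The columns are centered. Use the weights $w_l=\sqrt2$ and $\lambda=\kappa/\sqrt2$, so that $c_l=\kappa$. Let $\bar\beta_0=(-1,0)$ and $\bar\beta_l=0$ for $l\ge1$, and set
\[
\bar s_{i^\pm}=i,\quad\bar s_{\rm top}=d+2,\quad\bar s_{\rm bot}=-1,\quad y=X\bar\beta-\bar s,\quad\bar z_a=\kappa\sum_b\operatorname{sign}(\bar s_a-\bar s_b).
\]

\begin{proposition}\label{prop:ex}
The point $\bar u$ is the only KKT point of this instance. It has $|I^0|=d$ and order $2^{d+1}-1$. If the group $X_*=\frac12[\,g-\mu f_0,\ 0\,]$ is appended and the coefficient $(-1,0)$ is moved from group $0$ to this group, one obtains a KKT point of order $2^{d+1}$.
\end{proposition}
\begin{proof}
The ties of $\bar s$ are the pairs $\{i^+,i^-\}$, so $F=\{\bar z+\kappa\sum_i\xi_if_i:|\xi_i|\le1\}$. Since $\ip{g}{\bar z}=2\kappa$ and $\ip{f_i}{\bar z}=0$, on $F$ we have
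\[
X_l^\top z=\kappa\,(1-\mu\xi_l,\ \mu\xi_{l+1}).
\]
Hence $\bar u\in\SOL$, $I^+=\{0\}$ and $I^0=\{1,\dots,d\}$. In the coordinates $\xi$, we have $\ip{a_l}{h}=-\kappa^2\mu\xi_l$. Therefore $K_0=\{\xi_0=0,\ \xi_1,\dots,\xi_d\ge0\}$, with $\xi_{d+1}$ free, and by induction
\[
K_{2\nu+1}=K_{2\nu+2}=K_0\cap\{\xi_1=\dots=\xi_{\nu+1}=0\}\qquad(0\le\nu\le d).
\]
Thus $J=2d+1$ and $K_J=\{0\}$, so $Z=\{\bar z\}$ by Lemma~\ref{lem:cones}.

If $(s,\beta)\in M$, then $\beta_l=(-m_l,0)$ for some $m_l\ge0$. Also $\ip{f_i}{s}=0$, because $\bar z$ maximizes $\ip{s}{\cdot}$ over a set containing $\bar z\pm\kappa f_i$. Pairing $s-\bar s=X(\beta-\bar\beta)$ with $f_l$ gives $\beta_l=\bar\beta_l$. This proves uniqueness.

In the enlarged instance, $I^+=\{*\}$ and $I^0=\{0,\dots,d\}$. The cone $K_0$ is unchanged, and $K_{2\nu}=K_{2\nu+1}=K_0\cap\{\xi_1=\dots=\xi_\nu=0\}$ for $0\le\nu\le d+1$. Hence $J=2d+2$.
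\end{proof}

The bound in Corollary~\ref{cor} is therefore attained for every value of $|I^0|$. By Theorem~\ref{thm:attain}, case (2) of Theorem~\ref{thm:runs} occurs with $\nu=d$ for every $d\ge1$. Table~\ref{tab} lists the first cases. Eight observations and two groups already rule out superlinear convergence for some runs.

\begin{table}[ht]
\centering
\caption{Rates given by Theorems~\ref{thm:runs} and~\ref{thm:attain} for the slow runs on the instances above.}\label{tab}
\begin{tabular}{cccccc}
\toprule
&&&\multicolumn{2}{c}{Linear rate for $\sigma_{k+1}=1.5\sigma_k$}&Fixed $\sigma$\\
$d$&$(n,p)$&Order&$u^k$&$\beta^k$&$\|u^k-\bar u\|$\\
\midrule
1&$(8,4)$&3&0.8165&0.6667&$k^{-1/2}$\\
2&$(10,6)$&7&0.9347&0.7631&$k^{-1/6}$\\
3&$(12,8)$&15&0.9715&0.7932&$k^{-1/14}$\\
4&$(14,10)$&31&0.9866&0.8055&$k^{-1/30}$\\
\bottomrule
\end{tabular}
\end{table}

\begin{remark}
The tuning rule of \citet{Lin} does not exclude these examples. With their recommended constants, $\lambda^*$ is $1.01$ times the $0.9$-quantile of $\max_l2\kappa\|X_l^\top\pi\|/w_l$, where $\pi$ is a uniformly random ranking of the observations. As $\mu\to0$, this variable tends to $\lambda|\pi_{\rm top}-\pi_{\rm bot}|/(n-1)$. The limit exceeds $0.99\lambda$ with probability $m(m+1)/(n(n-1))<0.1$, where $m=\lceil(n-1)/100\rceil$. So $\lambda^*<\lambda$ for small $\mu$.

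Now append a group $[\,tf_0,\ 0\,]$. It is orthogonal to $\bar z$, so its coefficient vanishes at every solution and the cones are unchanged. The value $\lambda^*$ is continuous in $t$ and tends to infinity with $t$. Hence $\lambda^*=\lambda$ for some $t$.
\end{remark}

\section{Conclusion}\label{sec:end}
We determined the order of the KKT error bound at every solution of group Lasso regularized rank regression. For geometrically increasing penalties, we showed that every run of PALM is either superlinear or has one of a discrete set of exact linear rates, and that each of these rates occurs. The assumptions of \citet{Lin} can thus be weakened considerably, but their conclusion does not extend to all data. Slow runs require a failure of (B1), and we make no claim that they are typical for random data. For bounded penalties, we found the exact worst-case rate when the KKT point is unique and has order greater than one. A classification of all runs in that regime remains open.

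\appendix
\section{Proofs of the Supporting Lemmas}\label{app}

\begin{proof}[Proof of Lemma~\ref{lem:cones}]
If $l\in I$ and $a_l\perp K_j$, then
\[
\tfrac12\|X_l^\top h\|^2=\phi_l(h)-\ip{a_l}{h}\le C\rho_j(h).
\]
Hoffman's bound gives $\rho_{j+2}(h)\le C(\rho_j(h)+\rho_j(h)^{1/2})$ for all $h$, which proves the first inequality. If $h\in Z-\bar z$, then $\rho_0(h)=0$ by \eqref{eq:Z}. Hence $\rho_{2\nu}(h)=0$ for all $\nu$, and $h\in K_J$.

For the second inequality, recall that $\mathcal R(K_J)=K_J$. Thus $X_l^\top$ vanishes on $K_J$ whenever $l\in I$ and $a_l\perp K_J$, which includes all $l\in I^+$. Fix a ball about $\bar z$ in which $F$ agrees with $\bar z+T_F$ and the constraints with $l\notin I$ are slack. Choose $h^\circ\in\ri K_J$ so short that $\bar z+h^\circ$ lies in this ball and $\phi_l(h^\circ)<0$ for all $l\in I$ with $a_l\not\perp K_J$.

The projection $h'$ of a small $h$ onto $K_J$ satisfies $\phi_l(h')\le C\rho_J(h)$ for $l\in I$. Take $t=C'\rho_J(h)$ with $C'$ a large constant. By convexity, $h''=(1-t)h'+th^\circ$ satisfies $\phi_l(h'')\le0$ for all $l\in I$. So $\bar z+h''\in Z$ by \eqref{eq:Z}, and $\|h-h''\|\le C\rho_J(h)$.
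\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:res}]
The norm $\|e\|$ is bounded for $u$ near $\bar u$. Put $v_l=X_l^\top z-(e_\beta)_l$. The inclusion $e\in\T(u)$ gives
\[
z+e_s\in\partial L(s),\qquad\|v_l\|\le c_l,\qquad c_l\beta_l=-\|\beta_l\|v_l .
\]
For any $u'=(z',s',\beta')\in\SOL$, it follows that
\begin{align}
\ip{e}{u-u'}&=\ip{z+e_s-z'}{s-s'}+\sum_l\ip{X_l^\top z'-v_l}{\beta_l-\beta_l'}\notag\\
&\ge\bigl[L(s)-\ip{z'}{s}\bigr]+\sum_l\bigl[c_l\|\beta_l\|+\ip{X_l^\top z'}{\beta_l}\bigr].\label{eq:gap}
\end{align}
Every bracket is nonnegative. If $\|X_l^\top z'\|=c_l$, the bracket of group $l$ equals $\|\beta_l\|\,\|v_l-X_l^\top z'\|^2/(2c_l)$.

Fix $z^\circ\in\ri Z$, and let $A=\{l:\|X_l^\top z^\circ\|=c_l\}\supset I^+$. By strict convexity of the Euclidean ball, $X_l^\top z'=\bar v_l$ for all $z'\in Z$ and $l\in A$. Applying \eqref{eq:gap} with $u'=\tilde u$ and with $u'=(z^\circ,\bar x)$ gives, respectively,
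\begin{equation}\label{eq:two}
\|\beta_l\|\,\|v_l-\bar v_l\|^2\le C\Gamma\ \ (l\in A),\qquad
L(s)-\ip{z^\circ}{s}+\sum_{l\notin A}\|\beta_l\|\le C\|e\|.
\end{equation}
The set $M=\{x:(z^\circ,x)\in\SOL\}$ is the polyhedron defined by
\[
y+s-X\beta=0,\quad L(s)\le\ip{z^\circ}{s},\quad\beta_l=0\ (l\notin A),\quad\beta_l\in-\mathbb R_+\bar v_l\ (l\in A).
\]
For $l\in A$, the distance from $\beta_l$ to $-\mathbb R_+\bar v_l$ is at most $\|\beta_l\|\,\|v_l-\bar v_l\|/c_l\le C\Gamma^{1/2}$. Hoffman's bound now gives \eqref{eq:primal}.

Next, $\partial L(s)\subset F$ implies $\dist(h,T_F)\le\|e_s\|$. For $l\in I$, we have $\ip{a_l}{h}\le\phi_l(h)\le C\|e_x\|$. For $l\in I^+$, the norm $\|\beta_l\|$ is bounded away from zero. Hence $\|v_l\|=c_l$, so $|\phi_l(h)|\le C\|e_x\|$, and \eqref{eq:two} gives $\|X_l^\top h\|^2\le C(\|e_x\|^2+\Gamma)$. Thus $|\ip{a_l}{h}|\le C(\|e_x\|+\Gamma)$ for $l\in I^+$. Hoffman's bound yields \eqref{eq:even} for $\nu=0$.

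For $l\in I^+$, we also have $v_l=-c_l\beta_l/\|\beta_l\|$ and $\bar v_l=-c_l\tilde\beta_l/\|\tilde\beta_l\|$. Therefore $\|X_l^\top h\|\le\|e\|+C\dist(x,M)$. Together with $\rho_0(h)\le C\|e\|$ and Hoffman's bound, this yields \eqref{eq:odd} for $\nu=0$. The cases $\nu\ge1$ follow by iterating Lemma~\ref{lem:cones}.
\end{proof}

\paragraph{The growth bound in Remark~\ref{rem:tau}.} Let $x$ be feasible for \eqref{eq:P} and lie in a fixed bounded set. With $z'=z^\circ$, the right side of \eqref{eq:gap} equals $\Phi(x)+\ip{y}{z^\circ}=\Phi(x)-\min\Phi$. Define $v_l=-c_l\beta_l/\|\beta_l\|$ if $\beta_l\ne0$, and $v_l=0$ otherwise. Then \eqref{eq:two} holds with both $\Gamma$ and $\|e\|$ replaced by $\Phi(x)-\min\Phi$. Hoffman's bound for $M$ gives $\dist(x,M)^2\le C(\Phi(x)-\min\Phi)$.

\end{document}
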